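# Total Forgetting in Grossberg's Plastic Network Without Self-Excitation, up to Time Lags Proportional to the Number of Cells

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This note concerns Grossberg's recurrent learning network in which each of $n\ge3$ cells sends an axon to every other cell but none to itself. Path weights are equal, and signals are threshold-linear with a common time lag $\tau$. Each cell divides its signal among its synapses in proportion to their transmitter. Suppose that memory is plastic, in the sense that two explicit rates stay between positive bounds, and that the input and the threshold become negligible compared with the total potential. We prove that if $\tau\le cn$, then every positive solution converges to the uniform pattern, whatever its training. The constant $c$ depends only on the bounds for the rates. The order $n$ is best possible: with constant coefficients, zero threshold, and no input, there are solutions that oscillate forever at every lag beyond an explicit critical value of order $n$. The global result previously available for this anatomy required three cells, zero threshold, and zero lag.

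Abbreviation: UCS, unconditioned stimulus.

## 1. INTRODUCTION

Grossberg [1, 2] showed that a recurrent network can learn an arbitrary spatial pattern by Pavlovian conditioning if every cell sends an axon to every cell, itself included. The number of cells and the time lag are unrestricted. He also asked what happens when the self-excitatory axons, or *loops*, are removed. Ref. 1 records that this was known only for three cells with zero threshold and zero lag [3], and suggests on that evidence that the loopless anatomy is unsuited to pattern learning.

We treat the loopless system for every number of cells. Theorem 1 says that a plastic network whose input and threshold fade keeps no trace of any pattern, unless its lag exceeds a constant times $n$. The failure is total, since the limit does not depend on what was taught. Theorem 2 shows that the conclusion breaks down at a larger constant times $n$. Together they determine the order of magnitude of the range of lags in which forgetting is universal.

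The closest work beyond ref. 3 is Grossberg's study of the linearized $n$-cell system [4]. Its stability condition already allows lags of order $n$, so we claim no novelty for that scale near equilibrium. What is new is convergence from *all* positive data on the same scale. (We describe refs. 3 and 4 from memory; no proof below uses them.) Global theorems for recurrent networks with fixed symmetric weights [5, 6] do not cover weights that learn. Instability caused by a lag is familiar in replicator equations [7] and in queues with delayed information [8].

## 2. FORGETTING AND OSCILLATION CAUSED BY THE ABSENCE OF LOOPS

The mechanism can be described informally. Each cell receives the signals of all cells but one, namely itself. An active cell therefore misses a larger signal than a quiet cell does. This acts as a delayed negative feedback that levels the pattern. Near the uniform pattern the feedback has strength about $1/n$, so a lag much smaller than $n$ should be harmless.

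Far from the uniform pattern this reasoning fails. If a few cells carry most of the activity, the feedback has strength of order one, and the lag can be arbitrarily long by comparison. Active cells are then suppressed far below the others, and activity passes to new cells. Meanwhile the synapses of suppressed cells may hold very old patterns, which they reintroduce later. One must rule out that such bursts sustain each other forever.

The proof has three steps. First, an entropy estimate limits how much of the activity can be affected by the missing loops, so that there are long intervals without bursts. Second, during one such interval the network enters a state from which no burst can arise again. Third, in that state the largest and smallest potentials are forced together.

We borrow several standard devices: the pattern variables of ref. 1, Kolmogorov's absolute probabilities [9], the sum of logarithms used in population dynamics [10], and Wright's comparison of extreme values across one lag [11].

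Some questions remain. We do not find the best constant $c$. We do not treat thresholds or inputs that stay comparable to the total potential. The oscillations of Theorem 2 are generic within a symmetric family of data, and we do not prove that they survive asymmetric perturbations.

## 3. MATHEMATICAL RESULTS

Let $n\ge3$, and consider

$$\dot x_i=Ax_i+\sum_{j\ne i}B_jz_{ji}+C_i,\tag{1}$$

$$\dot z_{ji}=Dz_{ji}+E_jx_i\qquad(j\ne i),\tag{2}$$

where

$$E_j(t)=\beta\,[x_j(t-\tau)-\Gamma]^+,\qquad B_j=E_j\Big/\sum_{m\ne j}z_{jm}.\tag{3}$$

Here $\beta>0$ and $\tau,\Gamma\ge0$. The coefficients $A$ and $D$ may be any functionals that are continuous in $t$ along the solution. The inputs $C_i$ are continuous and nonnegative. Initial data are continuous and positive, and solutions are taken to exist for all $t\ge0$.

Write $x=\sum x_i$, $C=\sum C_i$, and $E=\sum E_j$. The pattern variables are

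$$X_i=x_i/x,\qquad Z_{ji}=z_{ji}\Big/\sum_{m\ne j}z_{jm}.$$

For bookkeeping, let $z_{jj}$ solve (2) with $i=j$ and $z_{jj}(0)=1$. These variables do not enter (1) or (3). Put $r=\sum_{j,i}z_{ji}$, including the terms $i=j$, and define

$$k=E/x,\qquad \sigma=Ex/r.$$

These are the rates at which the relative potentials and the relative transmitters are renewed.

### Theorem 1

For every $\lambda\ge1$ there is a constant $c=c(\lambda)>0$ with the following property, for every $n\ge3$. Suppose that

(i) memory is plastic; that is, $1/\lambda\le k(t),\sigma(t)\le\lambda$ for all large $t$;

(ii) the input and the threshold fade; that is, $(C+\Gamma)/x\to0$; and

(iii) the lag satisfies $\tau\le cn$.

Then the network forgets totally; that is, for all $i$ and all $j\ne i$,

$$\lim_{t\to\infty}X_i(t)=\frac1n,\qquad \lim_{t\to\infty}Z_{ji}(t)=\frac1{n-1}.$$

By contrast, if the loops are restored and the input is off, every pattern shared by the potentials and all the synapses stays fixed, for every lag.

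*Corollary 1.* Suppose that

(iv) $A=-\alpha$ and $D=-u$, where $\alpha$, $u$, and $u+2(\beta-\alpha)$ are positive constants.

Then (ii) implies (i), with $\lambda$ depending only on $\alpha,\beta,u$. More precisely, if $\gamma$ is the real root of $\gamma+\alpha=\beta e^{-\gamma\tau}$, then $k\to\alpha+\gamma$ and $\sigma\to u+2\gamma$.

Under (iv), condition (ii) holds in each of the following cases.

- $\Gamma=0$, and training stops at a finite time.
- $\beta>\alpha$, the inputs are bounded, and $x>n\beta\Gamma/(\beta-\alpha)$ on $[-\tau,0]$. Then $x$ grows exponentially.
- $\beta=\alpha$, $\Gamma=0$, and a constant UCS is left on forever. Then $x$ grows linearly.

In the last case $\int^\infty Cx^{-1}dt=\infty$. Thus the UCS is presented as often as ref. 1 requires, and still nothing is learned.

The next theorem uses the constants $k=\alpha+\gamma$, $\sigma=u+2\gamma$, and $\kappa=1/(n-1)$, and the function

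$$G(\zeta)=\kappa^2+\frac\zeta k+(1-\kappa^2)\frac{\zeta}{\zeta+\sigma}.$$

There is exactly one $\omega>0$ with $|G(\mathrm i\omega)|=\kappa$. Put $\tau^*(n,k,\sigma)=[\pi-\arg G(\mathrm i\omega)]/\omega$.

### Theorem 2

Suppose that (iv) holds, that $\Gamma=0$, that there is no input, and that

(v) the lag is supercritical; that is, $\tau>\tau^*(n,k,\sigma)$.

Consider the initial data that satisfy $x(t)=e^{\gamma t}$ on $[-\tau,0]$ and are invariant under permutations of cells $2,\dots,n$. For a residual set of these data, $X_1(t)$ has no limit. Moreover,

$$\tau^*<2\pi n\Big(\frac1k+\frac1\sigma\Big),\qquad \lim_{n\to\infty}\frac{\tau^*}{n}=\frac\pi2\Big(\frac1k+\frac1\sigma\Big),\tag{4}$$

where $k$ and $\sigma$ are held fixed in the limit.

*Corollary 2.* Under (iv), with zero threshold and no input, there are positive constants $c,K$, depending only on $\alpha,\beta,u$, such that for every $n\ge3$:

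- if $\tau\le cn$, every solution forgets totally;
- if $\tau\ge Kn$, some solutions oscillate forever.

## 4. PROOF OF THEOREM 1

We write $F\lesssim F'$ if $F\le KF'$, and $F\asymp F'$ if also $F'\lesssim F$. Unless we say otherwise, these constants, and those denoted by $K$, depend only on $\lambda$.

Define

$$S_j=\frac{E_j}{E},\qquad q_j=\frac1r\sum_{m=1}^nz_{jm},\qquad w_{ji}=z_{ji}\Big/\sum_{m=1}^nz_{jm},\qquad h_j=\frac{\sigma S_j}{q_j}.$$

Each of $X$, $S$, $q$, and $(w_{j1},\dots,w_{jn})$ is a probability vector, and $Z_{ji}=w_{ji}/(1-w_{jj})$. Differentiation gives

$$\dot X_i=k\Big(\sum_{j\ne i}S_jZ_{ji}-X_i\Big)+\frac{C_i-CX_i}{x},\tag{5}$$

$$\dot w_{ji}=h_j(X_i-w_{ji}),\qquad \dot q_j=\sigma(S_j-q_j).\tag{6}$$

By (ii), $S_j(t)-X_j(t-\tau)\to0$, and $S_j(t)\le2X_j(t-\tau)$ for large $t$. In Lemmas 1–3 all times are large.

For a set $J$ of cells, we use the linear system

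$$\dot v=k\sum_{j\in J}S_j(v_j-v)+f,\qquad \dot v_j=h_j(v-v_j)\quad(1\le j\le n).\tag{7}$$

It preserves order, and constants solve it when $f=0$. Let $p(s,t)\in[0,1]$ be the value of $v(t)$ when $f=0$, $v(s)=1$, and all $v_j(s)=0$. By variation of constants, a forcing $f$ on $[s,t]$ adds $\int_s^tp(s',t)f(s')\,ds'$ to $v(t)$. Put $H_j(s,t)=\exp(-\int_s^th_j)$.

The first lemma controls old synapses, however small the individual signals may be.

*Lemma 1.* For $L\ge0$,

$$\int_{s+L}^\infty\sum_jS_j(t)H_j(s,t)\,dt\le(\lambda+L)e^{-L/\lambda}.\tag{8}$$

There is $p_0=p_0(\lambda)>0$ such that $p(s,t)\ge p_0$ for all $J$ and all $s\le t$.

*Proof.* Let $\rho(t)=\int_s^t\sigma$. Since $(\log q_j)^{\cdot}=h_j-\sigma$, we have $H_j(s,t)=e^{-\rho}q_j(s)/q_j(t)$. By Jensen's inequality,

$$N(t):=\sum_jq_j(s)\int_s^th_j=\rho+\sum_jq_j(s)\log\frac{q_j(t)}{q_j(s)}\le\rho .$$

Also $N\ge0$ and $\sum_jS_jH_j=e^{-\rho}\dot N/\sigma\le\lambda e^{-\rho}\dot N$. Integration by parts bounds the left side of (8) by $\lambda\int_{L/\lambda}^\infty ye^{-y}dy$, which is the right side.

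Choose $L$ with $\lambda(\lambda+L)e^{-L/\lambda}\le\frac12$, and put $v_*=e^{-\lambda L}$. The solution defining $p$ has $v\ge v_*$ on $[s,s+L]$. Hence $\tilde v_j=v_j+v_*H_j(s,\cdot)$ satisfies $\tilde v_j(s+L)\ge v_*$. The functions $v,\tilde v_j$ solve (7) with $f=-v_*k\sum_{j\in J}S_jH_j(s,\cdot)$. By (8), $v\ge v_*/2$ after time $s+L$. Take $p_0=v_*/2$. ∎

*Lemma 2.* For $s\le t$,

$$X_i(t)\ge p_0\exp\Big[-\int_s^t(kS_i+C/x)\Big]\Big[X_i(s)+\int_s^tk\sum_{j\ne i}S_jw_{jj}w_{ji}\Big].$$

*Proof.* Since $Z_{ji}\ge w_{ji}(1+w_{jj})$, equation (5) gives

$$\dot X_i\ge k\sum_{j\ne i}S_j(w_{ji}-X_i)-(kS_i+C/x)X_i+k\sum_{j\ne i}S_jw_{jj}w_{ji}.$$

Multiply $X_i$ and all the $w_{ji}$ by the nondecreasing factor $\exp\int_s^t(kS_i+C/x)\ge1$. The products form a nonnegative supersolution of (7), with $J=\{j:j\ne i\}$ and with the last sum as forcing. Apply Lemma 1. ∎

*Lemma 3.* If $\tau\le\bar\tau$, then $X_i(t)\ge m_0$ for all $i$ and all large $t$, where $m_0=m_0(n,\lambda,\bar\tau)>0$.

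*Proof.* In this proof constants may also depend on $n$ and $\bar\tau$. Put $T=\bar\tau+1$, and note that $\dot X_l\ge-2\lambda X_l$ for every $l$.

Given $s$, choose $j$ with $X_j(s)\ge1/n$. On $[s+\tau,s+\tau+1]$ we have $X_j\gtrsim1$, $X_i\gtrsim X_i(s)$, and $h_j\ge\sigma S_j\gtrsim1$. On the second half of this interval, therefore, $w_{jj}\gtrsim1$ and $w_{ji}\gtrsim X_i(s)$. If $X_i(s)<1/n$, then $j\ne i$, and so

$$\int_s^{s+T}k\sum_{l\ne i}S_lw_{ll}w_{li}\ge c_*X_i(s)\tag{9}$$

for a constant $c_*>0$. Fix an integer $N$ with $Nc_*(p_0/e)^2\ge2$.

Suppose that $X_i(t)<m_0$, and put $s=t-NT$. Then $X_i\le e^{2\lambda(N+1)T}m_0$ on $[s-\tau,t]$. For small $m_0$ it follows that $X_i<1/n$ there and that $\int_s^t(kS_i+C/x)\le1$. Lemma 2 first gives $X_i\ge p_0X_i(s)/e$ on $[s,t]$. Used again, with (9) on each of the $N$ subintervals, it gives $X_i(t)\ge2X_i(s)$.

We can repeat this argument backward in time until we reach a fixed compact interval. If $X_i(t)<m_0$ held for arbitrarily large $t$, then $X_i$ would take arbitrarily small values on that interval, contrary to positivity. ∎

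*Limit solutions.* By Lemma 3 and (6), the functions $X_i,q_j,w_{ji}$ are eventually bounded away from zero and uniformly Lipschitz. Any sequence of time shifts tending to infinity therefore has a subsequence along which they converge locally uniformly, while $k$ and $\sigma$ converge weak-\* in $L^\infty$. Equations (5) and (6) are linear in $k$ and $\sigma$. Hence the limit solves them almost everywhere on the whole real line, with

$$C=0,\qquad S_j(t)=X_j(t-\tau),\qquad 1/\lambda\le k,\sigma\le\lambda,\qquad X_i\ge m_0.$$

Lemmas 1 and 2 hold for it at all times, with the same proofs. Also $\dot X_i\ge-\lambda X_i$, and

$$w_{ji}(t)=\int_{-\infty}^t\Pi_j(s,t)X_i(s)\,ds,\qquad \Pi_j(s,t)=h_j(s)H_j(s,t)=\frac{\sigma(s)S_j(s)e^{-\int_s^t\sigma}}{q_j(t)}.\tag{10}$$

Here $\Pi_j(\cdot,t)$ is a probability density. It suffices to prove that every limit solution has $X_i\equiv1/n$, for then $w_{ji}\equiv1/n$ as well. From now on we work with one limit solution.

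The quantity

$$g=\sum_jS_jw_{jj}$$

is the fraction of the signal that the missing loops would have carried. The next lemma shows that it is small on average, and that every burst makes a definite contribution to it.

*Lemma 4.* (a) $\displaystyle\limsup_{T\to\infty}\frac1T\int_{-T}^0g\le K/n$.

(b) If $X_j(t)\ge\varepsilon>0$, then $\displaystyle\int_t^{t+\tau+K/\varepsilon}g\ge\varepsilon/K$.

*Proof.* (a) Put

$$\ell_{ji}(t)=\int_{-\infty}^t\Pi_j(s,t)\log X_i(s)\,ds,\qquad a_j(t)=\int_{-\infty}^t\Pi_j(s,t)(t-s)\,ds=\int_{-\infty}^tH_j(s,t)\,ds .$$

Then $\dot\ell_{ji}=h_j(\log X_i-\ell_{ji})$. Jensen's inequality gives $\ell_{ji}\le\log w_{ji}$, and $\dot X_j\ge-\lambda X_j$ gives $\ell_{jj}-\log X_j\le\lambda a_j$. By (8) and Fubini's theorem,

$$\int_{-T}^0\sum_jS_ja_j\le\lambda T+2\lambda^2.$$

Let $\Lambda=\sum_i\log X_i$ and $\Lambda_j=\sum_i\ell_{ji}$. We have

$$Z_{ji}/X_i\ge1+\log(Z_{ji}/X_i)\ge1+w_{jj}+\ell_{ji}-\log X_i .$$

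Divide (5) by $X_i$, insert this bound, and sum over $i$:

$$\dot\Lambda\ge k\sum_jS_j(\Lambda_j-\Lambda)+k\Big[(n-1)g-1-\lambda\sum_jS_ja_j\Big].$$

Also $\dot\Lambda_j=h_j(\Lambda-\Lambda_j)$. Thus $\Lambda,\Lambda_j$ form a bounded supersolution of (7), with $J$ the set of all cells. Since $p_0\le p\le1$, variation of constants on $[-T,0]$ gives

$$\frac{p_0}{\lambda}(n-1)\int_{-T}^0g\le(\lambda+\lambda^3)T+O(1)\qquad(T\to\infty).$$

(b) Define $t^*$ by $\int_t^{t^*}kS_j=1$. By Lemma 2, $X_j\ge\varepsilon':=p_0\varepsilon/e$ on $[t,t^*]$. Hence $S_j\ge\varepsilon'$ between $t+\tau$ and $t^*+\tau$, which forces $t^*\le t+\tau+\lambda/\varepsilon'$. Use $y=\int_t^{t'}kS_j$ as the variable on $[t,t^*]$. Since $h_j\ge kS_j/\lambda^2$, we have $w_{jj}\ge\varepsilon'(1-e^{-y/\lambda^2})$. Therefore

$$\int_t^{t^*}S_jw_{jj}\ge\frac{\varepsilon'}\lambda\int_0^1(1-e^{-y/\lambda^2})\,dy\gtrsim\varepsilon.\qquad∎$$

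After a sufficiently long interval without bursts, every synapse is up to date.

*Lemma 5.* There are $\varepsilon,R>0$, depending only on $\lambda$, with the following property. If all $X_j\le\varepsilon$ on $[t-R(\tau+1),t]$, then $w_{jj}(t)\le\frac12$ and $w_{ji}(t)\asymp X_i(t)$ for all $i,j$.

*Proof.* Let $\varepsilon\le1/(8\lambda^2)$ and $\mu=\lambda\varepsilon$. Choose $R_1\ge1$ so that $\mu[R_1(\tau+1)-\tau]\ge\lambda\tau+\log(1/\varepsilon)$ for all $\tau\ge0$. We first show that if $X_j\le\varepsilon$ on $[t-R_1(\tau+1),t]$, then

$$X_j(s)\le p_0^{-1}e^{2\mu(t-s)}X_j(t)\qquad\text{for all }s\le t.\tag{11}$$

Let $s^*$ be the supremum of the times before $t$ at which $X_j>\varepsilon$, with $s^*=-\infty$ if there are none. If $s\ge s^*+\tau$, then $S_j\le\varepsilon$ on $[s,t]$, and Lemma 2 gives (11). If $s<s^*+\tau$, then Lemma 2, started at $s^*$, gives

$$X_j(t)\ge p_0\varepsilon e^{-\lambda\tau-\mu(t-s^*-\tau)}\ge p_0\varepsilon e^{-\lambda\tau-\mu(t-s)}\ge p_0e^{-2\mu(t-s)}.$$

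The last step uses $t-s\ge R_1(\tau+1)-\tau$. Since $X_j(s)\le1$, (11) follows.

Take $R=R_1+2$, and let $t'\in[t-1,t]$. Then (11) applies at the times $t'$ and $t'-1-\tau$. Consequently

$$S_j(s)\lesssim e^{2\mu(t'-s)}S_j(t'-1)\quad\text{for }s\le t'-1,$$

while $S_j\ge e^{-\lambda}S_j(t'-1)$ on $[t'-1,t']$. By (10), the density $\Pi_j(\cdot,t')$ gives mass $\gtrsim1$ to $[t'-1,t']$, and it is $\lesssim e^{(2\mu-1/\lambda)(t'-s)}$ at earlier times $s$.

Combine this with (11) for $X_i$. Since $4\mu\le1/(2\lambda)$, we obtain $w_{ji}(t')\lesssim X_i(t')$, with a constant independent of $\varepsilon$. Now fix $\varepsilon$ so small that this implies $w_{jj}(t')\le\frac12$. Then (5) gives $\dot X_i\lesssim X_i$ on $[t-1,t]$, so $X_i\gtrsim X_i(t)$ on that interval. Hence $w_{ji}(t)\gtrsim X_i(t)$. ∎

Call $t$ *calm* if it satisfies the hypothesis of Lemma 5.

We now remove the fast exchange between potentials and synapses. Let $J$ be the set of all cells. Since $Z_{ji}-w_{ji}=w_{jj}Z_{ji}$, the functions $X_i,w_{1i},\dots,w_{ni}$ solve (7) with forcing

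$$f_i=k\Big(\sum_{j\ne i}S_jw_{jj}Z_{ji}-S_iw_{ii}\Big).\tag{12}$$

For $t\le T$, solutions of the unforced system satisfy $v(T)=\psi_0^T(t)v(t)+\sum_j\psi_j^T(t)v_j(t)$. Here $\psi^T$ is a probability vector that solves the adjoint equation, and $\psi^T_0(t)=p(t,T)\ge p_0$. Let $T\to\infty$ along a sequence for which $\psi^T(0)$ converges. This gives an adjoint solution $\psi$ on the whole line with the same properties. Put

$$Y_i=\psi_0X_i+\sum_j\psi_jw_{ji}.$$

Then $\sum_iY_i=1$, $Y_i\ge p_0X_i$, and $\dot Y_i=\psi_0f_i$. At calm times, Lemma 5 and (12) give $Y_i\asymp X_i$, $g\asymp\sum_jS_jY_j$, and

$$K^{-1}g-KS_i\le\dot Y_i/Y_i\le Kg-K^{-1}S_i.\tag{13}$$

*Lemma 6.* There is $c_1=c_1(\lambda)>0$ such that $\tau+1\le c_1n$ implies $X_i(t)\asymp1/n$ for all $i$ and all real $t$.

*Proof.* Let $\varepsilon$ and $R$ be as in Lemma 5. By Lemma 4(a), there is $\delta=\delta(\lambda)>0$ such that, for arbitrarily negative $t_0$, the integral of $g$ over $[t_0,t_0+4\delta n]$ is less than the bound $\varepsilon/K$ of Lemma 4(b). Take $c_1$ so small that $\tau+K/\varepsilon$, $R(\tau+1)$, and $2\tau$ are all at most $\delta n$. Put $t_1=t_0+\delta n$ and $t_2=t_0+3\delta n$. By Lemma 4(b), all $X_j<\varepsilon$ on $[t_0,t_2]$, so every time in $[t_1,t_2]$ is calm.

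On $[t_1,t_2]$ let $W_i=Y_i\exp(-K\int_{t_1}^tg)$, with $K$ as in (13). Then $W_i\asymp Y_i$ and $\dot W_i\le-K^{-1}S_iW_i$. For $t\ge t_1+\tau$ we have $S_i(t)\gtrsim W_i(t-\tau)\ge W_i(t)$, and hence $(1/W_i)^{\cdot}\gtrsim1$. It follows that

$$X_i,\;Y_i\le K_0/n\quad\text{on }[t_2-\delta n,t_2],$$

where $K_0$ depends only on $\lambda$.

We next show that a bound of this kind persists. Let $K_1>K_0$ be a constant to be chosen below, and decrease $c_1$ so that $K_1/n\le\varepsilon$ and $K_1\tau/n\le1$. Let $t_3\le\infty$ be the first time after $t_2$ at which some $X_i$ equals $K_1/n$. All times in $[t_1,t_3)$ are calm.

By (13), $|\dot Y_i/Y_i|\lesssim K_1/n$ on $[t_2-\tau,t_3)$. Thus on $[t_2,t_3)$ we have $S_i(t)\asymp Y_i(t-\tau)\asymp Y_i(t)$, with constants *independent of $K_1$*. Put $U=\sum_jY_j^2\ge1/n$. Then (13) becomes

$$K_2^{-1}U-K_2Y_i\le\dot Y_i/Y_i\le K_2U-K_2^{-1}Y_i\quad\text{on }[t_2,t_3),\tag{14}$$

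with $K_2\ge1$ independent of $K_1$. In particular, with $\eta=1/(2K_2^2)$,

$$Y_i\le\eta/n\quad\text{implies}\quad\dot Y_i/Y_i\ge1/(2K_2n).\tag{15}$$

Let $\mathcal G$ be the set of cells with $Y_i(t_2)\ge\eta/n$. These cells carry at least half of $\sum_i Y_i(t_2)$, so $|\mathcal G|\ge n/(2K_0)$. By (15) they keep $Y_i\ge\eta/n$ until time $t_3$.

Sum the left inequality of (14) over $\mathcal G$, and integrate over any interval $[s,t]\subset[t_2,t_3)$ of length at most $n$. Since $\sum_{\mathcal G}\log Y_i\le-|\mathcal G|\log|\mathcal G|$, we get

$$\int_s^tU\le K_3:=K_2\big[2K_0K_2+\log(2K_0/\eta)\big].$$

The right inequality of (14) reads $(1/Y_i)^{\cdot}\ge K_2^{-1}-K_2U/Y_i$. Integrating from $s=\max(t_2,t-n)$ gives

$$\frac1{Y_i(t)}\ge e^{-K_2K_3}\Big[\frac1{Y_i(s)}+\frac{t-s}{K_2}\Big]\ge\frac{ne^{-K_2K_3}}{\max(K_0,K_2)}.$$

Hence $X_i\le K_4/n$ on $[t_2,t_3)$, where $K_4=p_0^{-1}e^{K_2K_3}\max(K_0,K_2)$ does not depend on $K_1$. Choose $K_1=2K_4$. Then $t_3=\infty$.

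Since $t_2$ can be arbitrarily negative, the upper bound and (15) hold on the whole line, and every time is calm. If $Y_i(t)<\eta/n$ for some $t$, then (15) forces $Y_i\to0$ backward in time. This contradicts $Y_i\ge p_0m_0$. Therefore $X_i\asymp Y_i\ge\eta/n$. ∎

*Lemma 7.* Suppose that $1/(K_*n)\le X_i(t)\le K_*/n$ for all $i$ and $t$. There is $c_2=c_2(\lambda,K_*)>0$ such that $\tau\le c_2n$ implies $X_i\equiv1/n$.

*Proof.* Constants may now depend on $K_*$. Let $m$ and $M$ be the infimum and supremum of $X_i(t)$ over all $i$ and $t$, and let $\Delta=M-m$. The numbers $1/n$, $S_j$, $q_j$, and $w_{ji}$ all lie in $[m,M]$. Hence $h_j\asymp1$. Also $1-M\ge(n-1)m\gtrsim1$.

The forcing (12) vanishes when all $S_j$ and $w_{ji}$ equal $1/n$. It consists of $n-1$ terms of order $n^{-3}$ and one of order $n^{-2}$, each within a relative error $\lesssim n\Delta$ of its value at that point. Thus $|f_i|\lesssim\Delta/n$.

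Over a unit of time, the unforced system (7) shrinks the spread of its components by a fixed factor less than one. To see this, normalize the components to lie in $[0,1]$ at time $t$, with $v(t)\ge\frac12$, reflecting them if necessary. Then $v\ge e^{-\lambda}/2$ on $[t,t+1]$, and so every $v_j(t+1)\gtrsim1$.

It follows that the spread of $X_i,w_{1i},\dots,w_{ni}$ is $\lesssim\Delta/n$ at all times. Consequently

$$|\dot X_i|\lesssim\Delta/n,\qquad|S_i-X_i|\lesssim\tau\Delta/n.\tag{16}$$

Let $\mu$ be either $m$ or $M$, and put $\phi_i=\sum_{j\ne i}S_jZ_{ji}-X_i$, so that $\dot X_i=k\phi_i$. Expanding $Z_{ji}-\mu/(1-\mu)$ gives the identity

$$\sum_{j\ne i}S_j\frac{(1-\mu)(w_{ji}-\mu)+\mu(w_{jj}-\mu)}{1-w_{jj}}=\mu(S_i-\mu)+(1-\mu)(\phi_i+X_i-\mu).\tag{17}$$

Choose $i$ and a sequence of times along which $X_i\to\mu$. Since $\mu$ is an extreme value and $\phi_i$ is uniformly Lipschitz, $\phi_i\to0$ along this sequence. By (16), the absolute value of the right side of (17) is $\lesssim\tau\Delta/n^2+o(1)$.

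All terms on the left side have the same sign. Put $\bar X_l(t)=\int_{t-1}^tX_l$, so that $\sum_l\bar X_l=1$. Since $\Pi_j(\cdot,t)\gtrsim1$ on $[t-1,t]$, we have $|w_{jl}-\mu|\gtrsim|\bar X_l-\mu|$. The absolute value of the left side is therefore

$$\gtrsim|\bar X_i-\mu|+n^{-2}\sum_{j\ne i}|\bar X_j-\mu|\ \ge\ n^{-2}|1-n\mu|.$$

Thus $|\mu-1/n|\lesssim\tau\Delta/n$ for both choices of $\mu$. Adding the two bounds gives $\Delta\lesssim(\tau/n)\Delta$, which forces $\Delta=0$ when $\tau/n$ is small. ∎

To finish the proof of Theorem 1, suppose that $\tau\le c_1n/2$. If $n\ge2/c_1$, Lemma 6 supplies the hypothesis of Lemma 7. If $n<2/c_1$, then $\tau<1$, and Lemma 3 supplies it for each of these finitely many $n$. One constant $K_*(\lambda)$ serves in both cases. Take $c=\min(c_1/2,c_2)$. ∎

## 5. PROOFS OF THEOREM 2 AND THE COROLLARIES

We use standard facts on linear retarded equations and on smooth dependence on initial data [12].

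*Proof of Corollary 1.* By (ii), $E=(\beta+o(1))x(t-\tau)$ and $\dot x/x=-\alpha+k+o(1)$. Since $\dot x/x\ge-\alpha$, the rate $k$ is bounded, and hence so is $\dot x/x$. Every limit of the functions $x(t_\nu+\cdot)/x(t_\nu)$, with $t_\nu\to\infty$, is therefore a positive solution of $\dot x=-\alpha x+\beta x(t-\tau)$ on the whole line.

For such a solution, $v=xe^{-\gamma t}$ satisfies $\dot v=(\alpha+\gamma)[v(t-\tau)-v]$. The quantity $v+(\alpha+\gamma)\int_{t-\tau}^tv$ is conserved, so $v$ is bounded. The only characteristic root with nonnegative real part is the simple root zero, so $v$ is constant. Hence $k\to\alpha+\gamma$ and $\dot x/x\to\gamma$.

The root $\gamma$ lies between $0$ and $\beta-\alpha$, so $u+2\gamma>0$. From

$$(r/x^2)^{\cdot}=k-(u+2\dot x/x)\,r/x^2$$

we obtain $\sigma=kx^2/r\to u+2\gamma$. Thus any $\lambda$ for which $\alpha$, $\beta$, $u$, and $u+2(\beta-\alpha)$ lie in $(1/\lambda,\lambda)$ will serve. ∎

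*Proof of Theorem 2.* The symmetry of the data persists, and $x(t)=e^{\gamma t}$ for all $t\ge-\tau$. For distinct $j,l\ge2$ put

$$a=X_1,\qquad b=(n-1)\frac\sigma ke^{-2\gamma t}z_{j1},\qquad d=(n-1)(n-2)\frac\sigma ke^{-2\gamma t}z_{jl}.$$

With $a_\tau=a(t-\tau)$, these satisfy the closed system

$$\begin{aligned}\dot a&=k\Big[(1-a_\tau)\frac b{b+d}-a\Big],\\ \dot b&=\sigma[(1-a_\tau)a-b],\\ \dot d&=\sigma[(1-\kappa)(1-a_\tau)(1-a)-d].\end{aligned}\tag{18}$$

The time-$\tau$ map $\Phi$ is a $C^1$ map of the open set $\{0<a<1,\ b>0,\ d>0\}$ in $C[-\tau,0]\times\mathbb R^2$ into itself. Its only equilibrium $e_*$ has $a=1/n$.

*Step 1: if $a$ converges, then the solution converges to $e_*$.* A limit in $(0,1)$ makes $b$ and $d$ converge as well, and the limit is then an equilibrium. The limit $1$ is excluded by $\dot a\le k(1-a_\tau-a)$.

Suppose that $a\to0$. Then $b\to0$ and $d\to1-\kappa$. Fix $\chi$ with $1<\chi<1/(1-\kappa)$. Eventually $\dot a\ge k(\chi b-a)$ and $\dot b\ge\sigma(a/\chi-b)$. The positive quantity $a/k+\chi b/\sigma$ is then nondecreasing, although it tends to zero. This is a contradiction.

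*Step 2: $e_*$ is unstable.* Linearizing (18) shows that every root of $G(\zeta)+\kappa e^{-\zeta\tau}=0$ is a characteristic root. Write this equation as $P+Qe^{-\zeta\tau}=0$, where

$$P=\zeta^2/k+(1+\sigma/k)\zeta+\kappa^2\sigma,\qquad Q=\kappa(\zeta+\sigma).$$

Hold $k$ and $\sigma$ fixed, and let the lag increase from zero. At lag zero both roots have negative real part, and $\zeta=0$ is never a root.

The function $F(\omega)=|P(\mathrm i\omega)|^2-|Q(\mathrm i\omega)|^2$ is a quadratic in $\omega^2$ with positive leading coefficient and negative constant term. It therefore has exactly one positive zero $\omega$, and $F'(\omega)>0$. At any crossing of the imaginary axis, $\operatorname{Re}(d\zeta/d\tau)$ has the sign of $F'(\omega)$ [13], so roots cross only from left to right. Since $G(\mathrm i\omega)$ lies in the open first quadrant, the first crossing is at $\tau^*$. Under (v) there is thus a root with positive real part.

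From $\kappa=|G(\mathrm i\omega)|\le\kappa^2+\omega(1/k+1/\sigma)$ and $\kappa\le\frac12$, we obtain $\tau^*<\pi/\omega\le2\pi(n-1)(1/k+1/\sigma)$. Also $\omega/k\le\operatorname{Im}G(\mathrm i\omega)\le\kappa$, so $G(\mathrm i\omega)=\mathrm i\omega(1/k+1/\sigma)+O(\kappa^2)$ as $n\to\infty$. This proves (4).

*Step 3: $D\Phi$ has dense range at every point.* Let $(\xi,\xi_b,\xi_d)$ denote a variation of $(a,b,d)$. In the first variational equation, the coefficient of $\xi(t-\tau)$ is $-kb/(b+d)$, which never vanishes.

Prescribe any $\xi\in C^1[0,\tau]$ and any values of $\xi_b(\tau)$ and $\xi_d(\tau)$. Solve the first equation for $\xi(t-\tau)$, substitute into the other two, and integrate them backward to time $0$. This produces initial values at time $0$ and a continuous history on $[-\tau,0]$. The history may fail to end at the value $\xi(0)$. Correcting it on a short final interval changes the solution on $[0,\tau]$ by an arbitrarily small amount. Hence $D\Phi$ has dense range, and so does $D\Phi^m$ for every $m$.

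*Step 4: the points attracted to $e_*$ form a meager set.* By Step 2, the compact operator $D\Phi(e_*)$ has an eigenvalue of modulus greater than one. Write vectors as $v=v^u+v^c$, according to the parts of the spectrum outside and inside the closed unit disk. Choose norms in which the first component is expanded by at least $\mu_1$ and the second by at most $\mu_2$, where $1<\mu_2<\mu_1$.

On a small closed ball about $e_*$, the map $\Phi-D\Phi(e_*)$ has a small Lipschitz constant. Suppose that two orbits stay in this ball, and that their difference starts in the open cone $|v^u|>|v^c|$. Then the difference stays in the cone and grows exponentially, which is impossible. Thus, if $\mathcal W$ is the closed set of points whose orbits stay in the ball, no two points of $\mathcal W$ differ by a vector in the cone.

Suppose that $\Phi^{-m}(\mathcal W)$ had an interior point $y$. By Step 3 there would be a vector $v$ with $D\Phi^m(y)v$ in the cone. For small $h>0$, the points $\Phi^m(y+hv)$ and $\Phi^m(y)$ of $\mathcal W$ would then differ by a vector in the cone. Hence each closed set $\Phi^{-m}(\mathcal W)$ is nowhere dense. Their union contains every point attracted to $e_*$. By Step 1, $a=X_1$ has no limit outside this meager set. ∎

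*Proof of Corollary 2.* The first assertion follows from Theorem 1 and Corollary 1. For the second, take $\lambda$ as in the proof of Corollary 1. By (4), the inequality $\tau\ge4\pi\lambda n$ implies (v), and Theorem 2 applies. ∎

---

1. Grossberg, S., "Pavlovian pattern learning by nonlinear neural networks," *Proc. Nat. Acad. Sci. USA*, **68**, 828 (1971).
2. Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (Academic Press, 1972).
3. Grossberg, S., "On the global limits and oscillations of a system of nonlinear differential equations describing a flow on a probabilistic network," *J. Differential Equations*, **5**, 531 (1969).
4. Grossberg, S., "On the variational systems of some nonlinear difference-differential equations," *J. Differential Equations*, **6**, 544 (1969).
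5. Cohen, M. A., and S. Grossberg, *IEEE Trans. Systems, Man, and Cybernetics*, **13**, 815 (1983).
6. Herz, A. V. M., *Phys. Rev. A*, **44**, 1415 (1991).
7. Tao, Y., and Z. Wang, *J. Theoret. Biol.*, **187**, 111 (1997).
8. Doldo, P., and J. Pender, "Queues with delayed information: analyzing the impact of the choice model function," arXiv:2205.00070 (2022).
9. Kolmogorov, A. N., *Math. Ann.*, **112**, 155 (1936).
10. Hofbauer, J., and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).
11. Wright, E. M., *J. Reine Angew. Math.*, **194**, 66 (1955).
12. Hale, J. K., and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, 1993).
13. Cooke, K. L., and P. van den Driessche, *Funkcial. Ekvac.*, **29**, 77 (1986).
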